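# Lossless Harmonic Synthesis under Variable Frequency: Harmonic Order and Number of Lyapunov Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear phase-periodic plants that depend affinely on a frequency varying arbitrarily in a compact interval. Harmonic LMIs at the two extreme frequencies are known to be sufficient for stabilization. We couple copies of these LMIs through a fixed shift register. For a long enough register, the coupled LMIs are feasible if and only if some causal controller achieves a uniformly bounded quadratic cost. This holds for bounded coefficients and positive frequencies, and for continuous coefficients on any compact interval. The main results concern the size of the LMIs. For normalized $\Lambda$-Lipschitz coefficients and a cost bound $M$, a harmonic order $O(\Lambda M)$ suffices in every state dimension $n$, and this order is optimal. If $\Lambda|\omega|$ is also bounded by a constant, $(2nM)^{O(M^5)}$ Lyapunov operators suffice, and some plants need $n^{cM}$ of them under any coupling of this type. For stability analysis alone, a number independent of $n$ suffices.

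## 1. Introduction

Harmonic modeling turns a periodic control problem into a time-invariant one, and Lyapunov inequalities into LMIs between Toeplitz operators [2, 3]. In drives and converters the fundamental frequency changes during operation. Grosso et al. [1] extended the method to this setting. For plants that are periodic in the phase and affine in the frequency, their main result [1, Theorem 7] certifies stability for all frequency profiles in an interval from one Lyapunov operator and two vertex LMIs. It also yields a convex state-feedback design. The condition is only sufficient, since stability under arbitrary switching does not imply a common quadratic Lyapunov function [4].

Converse theorems are available for analysis. They use quasi-quadratic functions for periodic inclusions [5] and sums of squares for constant coefficients [6]. For continuous-time synthesis with constant vertices, measuring the parameter brings no advantage over nonlinear feedback [7], and linear dynamic scheduled controllers suffice [8]. The exact conditions in [8] are bilinear, as are the convex-hull conditions of Hu [9]. Gains that depend on filtered parameters appear in [10].

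The closest result is in discrete time. Following work on path-dependent Lyapunov functions [11, 12], Alves Lima, Della Rossa and Girard [13] obtained an exact LMI hierarchy for switched systems. Their proof propagates a basis under a nonlinear feedback over a horizon logarithmic in $n$, and we borrow this idea. It does not address continuous time, a phase variable, or the number of harmonics. Harmonic truncation is shown to be consistent in [3], at constant frequency.

This paper makes the condition of [1] necessary and sufficient and bounds its size from both sides. Let $\Lambda$ be the Lipschitz constant of the normalized coefficients, $\mu$ a bound on $\Lambda|\omega|$, and $M$ a bound on the optimal worst-case cost.

- A plant-independent coupling of the two vertex LMIs is exact for stabilization by arbitrary causal controllers. This holds under the hypotheses of [1]. For continuous coefficients it also covers standstill and reversal.
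- For Lipschitz coefficients, the worst-case harmonic order is $\Theta(\Lambda M)$, independently of $n$.
- For Lipschitz coefficients and bounded $\mu$, synthesis needs at most $(2nM)^{O(M^5)}$ operators, and at least $n^{cM}$ for some plants. The number needed for analysis does not grow with $n$.

The main difficulty is that sampling the frequency creates phase errors. A direct bound on these errors makes the sampling rate grow with $n$, and the LMIs then have exponential size. We instead treat each error as a new initial condition for the nonlinear feedback.

Section 2 recalls the setting and Section 3 introduces the coupled LMIs. Section 4 contains the main theorem and Section 5 the lower bounds. Section 6 gives a three-state comparison with [1]. Technical proofs are in the Appendix.

**Notations.** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. A prime denotes a derivative in the phase. The letters $c,C$ denote positive absolute constants that may change from line to line.

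## 2. Phase-Periodic Systems and the Vertex Condition

The plant is
$$\dot x=A(\theta,\omega)x+B(\theta,\omega)u,\qquad \dot\theta=\omega(t)\in\Omega=[\omega_1,\omega_2],\tag{1}$$
with $x\in\mathbb R^n$ and $\omega_1<\omega_2$. Here $A=A_0(\theta)+\omega A_1(\theta)$ and $B=B_0(\theta)+\omega B_1(\theta)$ are $2\pi$-periodic in $\theta$. A *profile* is a measurable function $\omega:[0,\infty)\to\Omega$. We write $D=[A\ \ B]$ and $z=(x,u)$, and assume one of the following.

- **(H1)** $\omega_1>0$ and the coefficients are in $L^\infty$, as in [1].
- **(H2)** The coefficients are continuous.

Calligraphic letters $\mathcal A,\mathcal B,\mathcal S,\mathcal Y$ denote the Toeplitz block operators of periodic matrix functions, and $\mathcal N=I\otimes\operatorname{diag}(\mathsf jk)_{k\in\mathbb Z}$. Since $\mathcal{NS}+\mathcal{SN}^*$ has symbol $S'$, the operator
$$\big(\mathcal A_0+\omega_i(\mathcal A_1-\mathcal N)\big)\mathcal S-(\mathcal B_0+\omega_i\mathcal B_1)\mathcal Y+(\cdot)^*$$
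has symbol
$$\mathscr L_i(S,Y)=A(\cdot,\omega_i)S+SA(\cdot,\omega_i)^\top-B(\cdot,\omega_i)Y-Y^\top B(\cdot,\omega_i)^\top-\omega_iS'.$$
Inequalities between Toeplitz operators are equivalent to almost-everywhere inequalities between their symbols, so we work with symbols. The synthesis condition of [1] is
$$S\succ0,\qquad \mathscr L_i(S,Y)\prec0,\quad i=1,2.\tag{2}$$
For $B=0$, this is the hypothesis of [1, Theorem 7] with $P=S^{-1}$.

**Definition 1.** A *strategy* at $(\theta_0,x_0)$ assigns an input $u\in L^2_{loc}$ to each profile, so that profiles agreeing on $[0,t]$ receive inputs agreeing on $[0,t]$. Let
$$V(\theta_0,x_0)=\inf_{\text{strategies}}\ \sup_{\text{profiles}}\int_0^\infty(|x|^2+|u|^2)\,dt .$$
The plant is *stabilizable* if, for some $M$, $V(\theta,x)\le M|x|^2$ for all $(\theta,x)$.

Strategies include nonlinear and dynamic controllers that know the current frequency and its whole past.

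**Definition 2.** The plant *has parameters* $(\Lambda,\mu,M)\in[1,\infty)^3$ if, for all $\theta$, $x$ and $\omega\in\Omega$,
$$\|D(\theta,\omega)\|\le1,\quad D(\cdot,\omega)\text{ is }\Lambda\text{-Lipschitz},\quad \Lambda|\omega|\le\mu,\quad V(\theta,x)\le M|x|^2 .$$

Every stabilizable plant with Lipschitz coefficients has such parameters after a change of time unit.

## 3. Coupled Harmonic LMIs

**Definition 3.** A *memory* is a finite set of nodes with rates $\pi^i_{wv}\ge0$, for $i=1,2$ and nodes $w,v$. Its LMIs require, for some $\epsilon>0$ and all $w,i$,
$$S_w\succeq\epsilon I,\qquad \mathscr L_i(S_w,Y_w)+\sum_v\pi^i_{wv}(S_w-S_v)\preceq-\epsilon I.\tag{3}$$
The unknowns are $2\pi$-periodic. Under (H1), $S_w$ is Lipschitz and $Y_w\in L^\infty$. Under (H2), $S_w$ is $C^1$ and $Y_w$ is continuous.

A single node gives (2). For constant coefficients, inequalities of this form with unknown rates are the bilinear conditions of [9]. We fix the rates in advance.

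**Definition 4.** The *shift register* of length $m$ and rate $\nu$ has the words $w\in\{1,2\}^m$ as nodes. Let $w\cdot i$ be the word obtained by deleting the first letter of $w$ and appending $i$. Its LMIs are
$$S_w\succeq\epsilon I,\qquad \mathscr L_i(S_w,Y_w)+\nu(S_w-S_{w\cdot i})\preceq-\epsilon I.\tag{4}$$

To obtain a controller, write $\omega(t)=\alpha_1(t)\omega_1+\alpha_2(t)\omega_2$ with $\alpha_i\ge0$ and $\alpha_1+\alpha_2=1$. Starting from any probability vector $p(0)$, set
$$\dot p_v=\sum_{i,w}\alpha_i\,(p_w\pi^i_{wv}-p_v\pi^i_{vw}),\quad S=\sum_wp_wS_w(\theta),\quad Y=\sum_wp_wY_w(\theta),\quad u=-YS^{-1}x.\tag{5}$$
This law is linear in $x$, and the frequency enters only through the filter.

**Theorem 1.** *If (3) holds, then $x^\top S^{-1}x$ is nonincreasing along (1), (5), and the closed loop is exponentially stable, uniformly over profiles and initial phases.*

*Proof.* The vector $p(t)$ remains a probability vector. For almost every $t$,
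$$\dot S=\sum_{i,w}\alpha_ip_w\Big(\omega_iS_w'+\sum_v\pi^i_{wv}(S_v-S_w)\Big).$$
Under (H1) we use here that $t\mapsto\theta(t)$ is bi-Lipschitz, so null sets of phases correspond to null sets of times. Averaging (3) with weights $\alpha_ip_w$ gives
$$AS+SA^\top-BY-Y^\top B^\top-\dot S\preceq-\epsilon I.$$
Hence $\frac{d}{dt}x^\top S^{-1}x\le-\epsilon|S^{-1}x|^2$. The claim follows because $S$ and $S^{-1}$ are uniformly bounded. $\square$

## 4. Exact Stabilization Condition

### 4.1 Two one-step estimates

In this subsection the plant has parameters $(\Lambda,\mu,M)$. For a step $\tau>0$, a phase $\vartheta$, a vector $z=(x,u)$ and a vertex $i$, put
$$\vartheta^+=\vartheta+\tau\omega_i,\qquad x^+=x+\tau D(\vartheta,\omega_i)z.$$
The first lemma provides one input that works for both vertices. Both lemmas are proved in the Appendix.

**Lemma 1.** *There is a function $U(\vartheta,x)$, periodic in $\vartheta$ and homogeneous of degree two in $x$, with $|x|^2/3\le U\le M|x|^2$ and the following property. If $\tau\le c\mu^{-2}M^{-4}$, then for every $(\vartheta,x)$ there is $u$ with $|u|\le2M|x|$ such that*
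$$U(\vartheta^+,x^+)\le U(\vartheta,x)-\tfrac\tau2|z|^2,\qquad i=1,2.$$
*If $B=0$, one can take $u=0$.*

For an integer $N\ge2\Lambda$, consider the normalized Fejér kernel
$$q(s)=\Big(\frac{\sin(Ns/2)}{N\sin(s/2)}\Big)^2,\qquad q_\vartheta=q(\cdot-\vartheta).$$
It is a trigonometric polynomial of degree $N-1$ and mean $1/N$, and
$$0\le q\le1,\qquad \sum_{l\in\mathbb Z_N}q_{\vartheta+2\pi l/N}=1,\qquad q(s)^2\ge\frac{16}{\pi^4}>\frac17\quad\text{for }|s|\le\frac\pi N.\tag{6}$$

**Lemma 2.** *There are numbers $\beta_l\ge0$, $l\in\mathbb Z_N$, with*
$$\bar\beta:=\sum_l\beta_l\le C\Big(\frac\Lambda N+\frac{\tau\mu^2N^2}{\Lambda^2}\Big)^2\tag{7}$$
*and the following property. For all $\vartheta,i,z$ there are constant matrices $R_l(z)\succeq0$ such that $G=q_\vartheta^2xx^\top$ and $H=-q_\vartheta^2ux^\top$ satisfy, for every $\eta>0$,*
$$G+\tau\mathscr L_i(G,H)\preceq(1+\eta)\,q_{\vartheta^+}^2x^+x^{+\top}+(1+\eta^{-1})\,\tau^2\sum_lq^2_{\vartheta^++2\pi l/N}R_l(z).\tag{8}$$
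*Moreover, for fixed $\vartheta$ and $i$,*
$$\operatorname{tr}R_l(z)\le\beta_l|z|^2,\qquad \Big\|\sum_aR_l(z_a)\Big\|\le\beta_l\Big\|\sum_az_az_a^\top\Big\|.\tag{9}$$

### 4.2 Main result

**Theorem 2.**

*(i) Under (H1) or (H2), the following are equivalent: the plant is stabilizable; (3) is feasible for some memory; (4) is feasible with $\nu=\sqrt m$ for all large $m$.*

*(ii) If the plant has parameters $(\Lambda,\mu,M)$, then (4) is feasible whenever*
$$\nu\ge C\mu^2M^4,\qquad m\ge8\nu M\log(84nM),$$
*with trigonometric polynomials $S_w,Y_w$ of degree at most $C\Lambda M$. In particular, $(2nM)^{C\mu^2M^5}$ nodes suffice.*

*(iii) If in addition $B=0$, then (4) is also feasible whenever $\nu\ge C\mu^2M^5$ and $m\ge8\nu M\log(84M)$, with degree at most $C\Lambda M^{3/2}$. These bounds do not involve $n$.*

*Proof of (ii).* Put $\tau=1/\nu$, $\eta=\tau/(4M)$ and $\lambda=1-\tau/(8M)$, so that $(1+\eta^{-1})\tau^2\le5M\tau$. Take $N=\lceil C_1\Lambda M\rceil$. Choose first $C_1$ and then the constant in the bound on $\nu$, so that Lemma 1 applies and (7) gives $40M^2\bar\beta\le\frac12$.

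*Step 1: construction.* To each finite word $v$ we attach a finite list of vectors in $\mathbb R^n$, each located at a site $l\in\mathbb Z_N$. For the word $v$, site $l$ has phase
$$\vartheta=2\pi l/N+\tau\sum_r\omega_{v_r}.$$
A vector $x$ at that site has *cost* $U(\vartheta,x)$ and receives the input $u$ of Lemma 1.

For the empty word, every site holds the $n$ coordinate vectors multiplied by $\sqrt7$. The list of the word $vi$ is obtained from that of $v$ by replacing each $x$ at site $l$ with

- the vector $\sqrt{1+\eta}\,x^+$ at site $l$;
- for each $l'\in\mathbb Z_N$, at most $n$ vectors $y$ at site $l+l'$ with $\sum yy^\top=5M\tau R_{l'}(z)$.

Summing over the list of $v$, define
$$G_v=\sum q_\vartheta^2\,xx^\top,\qquad H_v=-\sum q_\vartheta^2\,ux^\top .$$
These have degree at most $2N-2$. By (6) and (8),
$$G_\emptyset\succeq I,\qquad G_v+\tau\mathscr L_i(G_v,H_v)\preceq G_{vi}.\tag{10}$$

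*Step 2: decay.* Let $x$ have cost $U$. Its first descendant costs at most
$$U-\tfrac\tau2|z|^2+\eta M|x|^2\le U-\tfrac\tau4|z|^2.$$
By (9), its descendants of the second kind at offset $l'$ cost at most $5M^2\tau\beta_{l'}|z|^2$ in total.

Fix a site $l_0$. Define
$$(T\varphi)(l)=40M^2\sum_{l'}\beta_{l'}\varphi(l+l'),\qquad \varpi=\sum_{j\ge0}T^j\mathbf 1_{\{l_0\}}.$$
Since $T$ has norm at most $\frac12$ on $\ell^1(\mathbb Z_N)$, we have $\sum_l\varpi(l)\le2$, $\varpi(l_0)\ge1$ and $T\varpi\le\varpi$. Weight the costs at site $l$ by $\varpi(l)$. The descendants of a vector at site $l$ then have total weighted cost at most
$$\varpi(l)\big(U-\tfrac\tau4|z|^2\big)+\tfrac\tau8|z|^2(T\varpi)(l)\le\varpi(l)\big(U-\tfrac\tau8|z|^2\big)\le\lambda\,\varpi(l)\,U.$$
The initial weighted cost is at most $14nM$. So the total cost at $l_0$ for the word $v$ is at most $14nM\lambda^{|v|}$, and $l_0$ was arbitrary. Using $|x|^2\le3U$, $|u|\le2M|x|$ and (6), we obtain at every phase
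$$\|G_v\|\le42nM\lambda^{|v|},\qquad\|H_v\|\le84nM^2\lambda^{|v|}.\tag{11}$$

*Step 3: summation.* For $w\in\{1,2\}^m$, let $w^{(r)}$ be its suffix of length $r$, and put
$$S_w=\tau\sum_{r=0}^mG_{w^{(r)}},\qquad Y_w=\tau\sum_{r=0}^mH_{w^{(r)}}.$$
The nonempty suffixes of $w\cdot i$ are the words $w^{(r)}i$ with $r<m$. Summing (10) over $v=w^{(r)}$ therefore gives
$$\mathscr L_i(S_w,Y_w)+\nu(S_w-S_{w\cdot i})\preceq G_{wi}-G_\emptyset\preceq-\tfrac12I,\tag{12}$$
because $42nM\lambda^m\le\frac12$. Finally, (10) and (11) give
$$\tau I\preceq S_w\preceq336\,nM^2I,\qquad\|Y_w\|\le672\,nM^3.\tag{13}$$

*Proof of (iii).* Now take $N=\lceil C_1\Lambda M^{3/2}\rceil$. For suitable constants, (7) gives $840M^3\bar\beta\le\frac14$. Repeat Step 1 with $u=0$, keeping only the first descendant of each vector.

The vectors at a site are then the columns of $\sqrt7\,\Phi$, where $\Phi$ is a product of $|v|$ matrices of the form $\sqrt{1+\eta}\,(I+\tau A)$. The first estimate of Step 2 applies to every initial vector, so $\|\Phi\|^2\le3M\lambda^{|v|}$. By (6), (8) and the second bound in (9),
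$$\|G_v\|\le21M\lambda^{|v|},\qquad G_v+\tau\mathscr L_i(G_v,0)\preceq G_{vi}+105M^2\tau\bar\beta\lambda^{|v|}I.$$
Step 3 now bounds the left side of (12) by $(-1+21M\lambda^m+840M^3\bar\beta)I\preceq-\frac12I$.

*Proof of (i).* The LMIs (4) are a special case of (3), and (3) implies stabilizability by Theorem 1. For Lipschitz coefficients, the remaining implication follows from (ii). Section 7.3 reduces the general case to this one. $\square$

**Corollary 1.** *Assume (H1) or (H2). Let $\gamma^*$ be the supremum of the rates $\gamma$ for which strategies achieve $|z(t)|\le\Gamma e^{-\gamma t}|x_0|$ with a uniform constant $\Gamma$. Then (4), written for $A_0+\gamma I$, is feasible for some $m,\nu$ if and only if $\gamma<\gamma^*$.*

*Proof.* The pair $e^{\gamma t}(x,u)$ solves the shifted plant. If $\gamma<\gamma^*$, that plant is stabilizable and Theorem 2 applies. If (4) is feasible, Theorem 1 gives a rate strictly above $\gamma$. $\square$

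**Remark 1.** Suppose the data have harmonic order $h_0$ and the unknowns have order $h$. By the matrix Fejér–Riesz theorem, (4) is then equivalent to a semidefinite program with $3\cdot2^m$ blocks of size at most $n(h+h_0+1)$, with no truncation error. For fixed $\mu$ and $M$, its size is polynomial in the plant dimensions, $h_0$ and $\Lambda$. The internal-model augmentation of [1] preserves the form (1), so these results also apply to the augmented plant.

## 5. Lower Bounds

Both bounds hold for every memory, including memories tailored to the plant.

### 5.1 Harmonic order

**Theorem 3.** *For every $\Lambda\ge1$ and integer $h\ge2\Lambda$, there is a scalar plant with parameters $(\Lambda,1,Ch/\Lambda)$ for which (3) has no solution of degree less than $h$. Hence the order $\Lambda M$ in Theorem 2(ii) is optimal.*

*Proof.* Take
$$\dot x=\frac\Lambda h\Big(\cos h\theta-\frac12\Big)x,\qquad\Omega=\Big[\frac1{2\Lambda},\frac1\Lambda\Big].$$
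With $\sigma=1/(\Lambda\omega)\in[1,2]$,
$$\frac{d\log|x|}{d\theta}=\frac{\Lambda^2}h\sigma\Big(\cos h\theta-\frac12\Big)\le\frac{\Lambda^2}h\Big(\cos h\theta+\max(\cos h\theta,0)-\frac12\Big).$$
The last bracket has period $2\pi/h$ and mean $\frac1\pi-\frac12<0$. So $|x(t)|\le Ce^{-c\Lambda t/h}|x_0|$, which gives the cost bound.

Suppose (3) has a solution of degree less than $h$. Average it with a stationary distribution of the rates $\pi^1$. The coupling cancels, leaving a trigonometric polynomial $S$ of degree less than $h$ with
$$\tfrac{2\Lambda}h\big(\cos h\theta-\tfrac12\big)S-\omega_1S'<0.$$
Multiply by $1+\cos h\theta$ and integrate over a period. The result must be negative. It is in fact zero, because $S'$ is orthogonal to $1+\cos h\theta$ and $S$ is orthogonal to
$$(\cos h\theta-\tfrac12)(1+\cos h\theta)=\tfrac12(\cos h\theta+\cos2h\theta).\qquad\square$$

### 5.2 Number of operators

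The dependence on $n$ in Theorem 2(ii) cannot be removed. We use two known facts.

First, by Kashin's theorem [16], there is an absolute constant $K\ge1$ such that every $\mathbb R^{2r}$ contains an $r$-dimensional subspace $E$ on which $\|y\|_1\ge\sqrt{2r}\,|y|/K$. By the Hahn–Banach theorem, every $x\in\mathbb R^{2r}$ is then congruent modulo $E^\perp$ to a vector whose entries are at most $K|x|/\sqrt{2r}$ in absolute value.

Second, if $d\ge2b$ is a power of two, $\{\pm1\}^d$ has a subgroup with $2b\log_2d$ generators whose uniformly random element has $2b$-wise independent uniform entries. To obtain it, evaluate the polynomials of degree less than $2b$ over $\mathbb F_d$ and apply a nontrivial additive character; see [17] for such constructions.

**Theorem 4.** *There is an absolute integer $L$ with the following property. For all positive integers $b,k$ with $d=L^k\ge b^4$, there is a plant with $n=2d+1$ states and parameters $(\Lambda,C,Cb)$, for some $\Lambda$, such that (3) is infeasible for every memory with fewer than $d^{b/4}$ nodes. Thus $n^{cM}$ nodes can be necessary.*

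*Proof.* The frequency first writes one of many unit vectors into the state, and then tests the state repeatedly. A nonlinear controller passes the tests for every vector. A linear controller passes them only on ellipsoids of small trace.

*The plant.* Let $L\ge(6K)^8$ be a power of two. For $0\le j\le k$, let $X_j$ be the span of the first $2L^{k-j}$ coordinate vectors, and let $E_j\subset X_j$ be a Kashin subspace. Let $e$ be a unit vector spanning $E_k$. Identify $E_0$ isometrically with $\mathbb R^d$.

Divide the period into $P$ equal arcs, one for each operation listed below. Take $\Omega=[1/P,2/P]$ and $\alpha=2/(P\omega)-1\in[0,1]$. On each arc,
$$\frac{dx}{d\theta}=\chi(\theta)\,(Jx+\alpha\tilde Jx+\Pi u)-\frac{\log d}{16\pi}\,x,$$
where $\chi$ is the triangular bump of integral one on that arc and $J,\tilde J,\Pi$ depend on the arc. Since $\omega\alpha$ is affine in $\omega$, this is a plant of the form (1).

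The last term is a scalar damping by $d^{-1/8}$ per period. We describe the operations with this factor removed. The matrix $J$ produces a fixed rotation or a positive diagonal scaling. A skew matrix $\tilde J$ produces an *optional* rotation, performed if $\alpha\equiv1$ and skipped if $\alpha\equiv0$. Any other profile on that arc also gives a rotation.

The *writing stage* occupies $[0,\theta_1]$ and has no input. It consists of:

- the optional rotation $2ee^\top-I$, which has determinant one because $n$ is odd;
- a fixed rotation taking $e$ to $d^{-1/2}(1,\dots,1)\in E_0$;
- for each generator of the sign group, an optional rotation acting on $E_0$ as that sign change.

The *testing stage* has rounds $j=0,\dots,k-1$. In round $j$, split the coordinates of $X_j$ into $2L$ blocks $y_1,\dots,y_{2L}$ of equal size. Then:

(a) the input acts, with $\Pi$ the orthogonal projector onto $X_j\cap E_j^\perp$;

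(b) for each $l=2,\dots,2L$, one arc carries $dy_1/d\theta=\chi\alpha(\log2)(y_l-y_1)$;

(c) $y_1$ is multiplied by $\sqrt{2L}$, and the whole state by $1/(2K)$;

(d) a fixed rotation takes the subspace of the first block onto $E_{j+1}$.

All matrices $J,\tilde J,\Pi$ can be chosen of norm at most $C$, and $\log_2d\le P\le Cb\log d$. Hence $\|D\|\le C$ and $D$ is $CP$-Lipschitz. After a change of time unit by a constant factor, $\|D\|\le1$ and $\mu\le C$. The damping rate in time is at least $c/b$.

*Cost bound.* Let $x$ be the state at the start of a round. In (a), an input of size at most $C|x|$ replaces the $X_j$-component by its Kashin representative. The state then has norm at most $K|x|$, and each block has norm at most $K|x|/\sqrt{2L}$. During (b), $y_1$ stays in the convex hull of the blocks. After (c), the squared norm is therefore at most $2K^2|x|^2/(4K^2)$.

So no round increases the norm, and the writing stage preserves it. A round has boundedly many arcs, so growth within a round is bounded. This also covers an initial phase inside a round, where we use $u=0$ until the round ends. With the damping, we get $V\le Cb|x|^2$.

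*Counting nodes.* Suppose (3) holds with $Q$ nodes. Let $\mathscr C(\theta)$ be the convex hull of the ellipsoids $\{x:x^\top S_w(\theta)^{-1}x\le1\}$. Its support function is $y\mapsto\max_w(y^\top S_wy)^{1/2}$, so it contains the ellipsoid of every convex combination of the $S_w$. By Theorem 1, the closed loop with the filter started at node $w$ carries the ellipsoid of $w$ into $\mathscr C$. Let $r=\max_{x\in\mathscr C(0)}e^\top x$. Let $\rho_1,\rho_2$ be the damping factors of the two stages, so that $\rho_1\rho_2=d^{-1/8}$.

In the writing stage the flow is linear and does not depend on the filter, so it maps $\mathscr C$ into $\mathscr C$. Take $x\in\mathscr C(0)$ with $e^\top x=r$. Averaging the two outcomes of the first arc gives $re$, up to damping. Hence $\rho_1r\delta/\sqrt d\in\mathscr C(\theta_1)$ for every $\delta$ in the sign group. Let $\Sigma_w$ be the compression of $S_w(\theta_1)$ to $E_0$. For each $\delta$, some node then satisfies
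$$\delta^\top\Sigma_w\delta\ge\rho_1^2r^2d.\tag{14}$$

Next start the filter at a node $w$ at phase $\theta_1$. Propagate the matrix $S_w(\theta_1)^{1/2}$ through the closed loop, with the damping factored out. Let $f_j$ be the Frobenius norm of its $E_j$-component after $j$ rounds, so that $f_0^2=\operatorname{tr}\Sigma_w$.

Operation (a) does not change the $E_j$-component. After it, some block $y_l$ has Frobenius norm at least $f_j/\sqrt{2L}$. The controller is causal, so we may choose the profile in (b) at this point. We can keep $y_1$ or replace it by $(y_1+y_l)/2$, and one of these has at least a third of the norm of $y_l$. Thus $f_{j+1}\ge f_j/(6K)$, and $f_k^2\ge d^{-1/4}\operatorname{tr}\Sigma_w$.

The image of the ellipsoid lies in $\mathscr C(2\pi)=\mathscr C(0)$, so $\rho_2f_k\le r$. Together with (14), this shows that each $\delta$ has a node with
$$\delta^\top\Sigma_w\delta\ge\sqrt d\,\operatorname{tr}\Sigma_w.$$
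For a unit vector $a$ and random $\delta$, $2b$-wise independence gives $\mathbb E(a^\top\delta)^{2b}\le(2b-1)!!\le b^b$. By convexity, $\mathbb E(\delta^\top\Sigma_w\delta/\operatorname{tr}\Sigma_w)^b\le b^b$. Summing over the nodes gives $d^{b/2}\le Qb^b$. Since $d\ge b^4$, we conclude that $Q\ge d^{b/4}$. $\square$

## 6. A Three-State Example

The gap between (2) and (4) is unbounded in terms of frequency range. The example is modeled on the CHSH inequality [18].

**Proposition 1.** *For any $0<\omega_1<\omega_2$, there is a smooth plant with $n=3$ and $B=0$ for which (2) is infeasible on $[\omega_1,\omega_2]$, while on every compact interval in $(0,\infty)$, (4) is feasible for some $m,\nu$.*

*Proof.* Let $v_\pm=(\pm1,0,1)^\top$ and, for small $\varepsilon>0$,
$$T_1=\tfrac34v_+v_+^\top+\varepsilon I,\qquad T_2=\begin{pmatrix}1/2&0&1/2\\0&-\varepsilon&0\\1/2&0&-1/2\end{pmatrix}.$$
Divide the period into four arcs. On the first and third, take $A_0=0$ and a smooth $A_1$, supported inside the arc, with transition matrices $T_1$ and $T_2$. This is possible because both determinants are positive. On the second and fourth, let $(x_1,x_2)$ rotate at the rate
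$$\pi\chi(\theta)\,\frac{1/\omega-1/\omega_2}{1/\omega_1-1/\omega_2}$$
per unit phase, where $\chi$ is a smooth bump of integral one. The frequencies $\omega_2$ and $\omega_1$ give the angles $0$ and $\pi$.

Every positive profile gives a monodromy matrix $O_2T_2O_1T_1$, where $O_j$ is a rotation of $(x_1,x_2)$ whose angle has cosine $c_j$. For $\varepsilon=0$,
$$v_+^\top O_2T_2O_1v_+=\tfrac12\big(c_2(c_1+1)+c_1-1\big)\in[-1,1],$$
so products of $r$ such matrices have norm at most $C(3/4)^r$. Fix $r$ so that this is below $\frac12$. By compactness of the set of angles, the norm stays below $\frac12$ for small $\varepsilon>0$. The plant is thus uniformly exponentially stable on every compact positive interval, and Theorem 2 applies.

Now suppose (2) holds, and call $x^\top S(\theta)^{-1}x$ the level of $x$. Normalize $v_+$ to level 1 at the start of the second arc. At its end, both $v_\pm$ have level at most 1. After the third arc, so do $T_2v_+=e_1$ and $T_2v_-=-e_3$. By the parallelogram law, one of $v_\pm=e_3\pm e_1$ then has level at most 2. The fourth arc can take that vector to $v_+$, and the first takes $v_+$ to $(\frac32+\varepsilon)v_+$. This gives $\frac94\le2$, a contradiction. $\square$

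## Conclusion

Under (H1) or (H2), coupling the two vertex LMIs of [1] through a shift register makes them exact for stability, for stabilization and for the optimal decay rate. For Lipschitz coefficients, the worst-case harmonic order is determined up to a constant factor. At fixed $\mu$ and $M$, the number of Lyapunov operators is bounded for analysis and at most polynomial in $n$ for synthesis, where polynomial growth does occur.

For bounded $\mu$, the best exponent of $n$ lies between $cM$ and $CM^5$, and we have not closed this gap. The constants are far from optimized. The bounds describe how the problem scales and are not proposed as practical design values.

## 7. Appendix

### 7.1 Proof of Lemma 1

The proof combines inf-convolution, as in [15], with a minimax argument, as in [7]. It does not use the value of the period. We may therefore replace $(\theta,\omega)$ by $(\Lambda\theta,\Lambda\omega)$ and assume $\Lambda=1$ and $|\omega|\le\mu$.

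Strategies can be added and scaled, so $V(\theta,\cdot)^{1/2}$ is a seminorm; compare [14]. In particular it is $\sqrt M$-Lipschitz. Also $V\ge|x|^2/2$, because $\frac d{dt}|x|^2\ge-2|z|^2$ and a finite cost forces $\liminf|x(t)|=0$.

With $\kappa=1000M^3$, define
$$U(\theta,x)=\inf_{\phi\in\mathbb R,\ \xi\in\mathbb R^n}\big(1+\kappa(\theta-\phi)^2\big)\big(V(\phi,\xi)+\kappa|x-\xi|^2\big).$$
This function is periodic and homogeneous, and $U\le M|x|^2$. The second factor is at least $|x|^2/3$. It remains to prove the decrease at a point $(\theta,x)$ with $|x|=1$.

*Near-minimizers.* For $t>0$, choose $(\phi_t,\xi_t)$ within $t^2$ of the infimum, with $\xi_t$ minimizing the second factor. Call that factor $W_t$. Comparison with $\xi=x$ gives
$$\kappa|x-\xi_t|^2\le V(\phi_t,x)-V(\phi_t,\xi_t)\le2M|x-\xi_t|.$$
Along a sequence $t\to0$, we have $(\phi_t,\xi_t,W_t)\to(\phi,\xi,W)$. Put $s=\theta-\phi$, $\rho=1+\kappa s^2$ and $\zeta=2\kappa(x-\xi)$. Then
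$$\rho W=U(\theta,x)\le M,\qquad\kappa s^2\le3M,\qquad|x-\xi|\le2M/\kappa,\qquad|\zeta|\le4M.$$

*A differential inequality.* Fix $\omega\in\Omega$. Take a strategy at $(\phi_t,\xi_t)$ that is within $t^2$ of optimal, and run it with the constant frequency $\omega$ on $[0,t]$. Denote the state and input by $(\hat\xi,\hat u)$. By causality, its continuation after time $t$ is again a strategy, so
$$V(\phi_t+\omega t,\hat\xi(t))\le V(\phi_t,\xi_t)+t^2-\int_0^t(|\hat\xi|^2+|\hat u|^2).\tag{15}$$
The integral is bounded, so $\hat\xi=\xi_t+O(\sqrt t)$ on $[0,t]$. At the point $(\phi_t+\omega t,\hat\xi(t))$, the second factor is at most
$$W_t+t^2-\int_0^t\Big(|\hat\xi|^2+|\hat u|^2+2\kappa(x-\hat\xi)^\top(A\hat\xi+B\hat u)\Big)\le W_t-tF+o(t).$$
The last step completes the square in $\hat u$, with
$$F=|\xi|^2+\zeta^\top A(\phi,\omega)\xi-\tfrac14|B(\phi,\omega)^\top\zeta|^2.$$
The first factor changes by $-2\kappa s\omega t+o(t)$. The product cannot decrease by more than $t^2$, so $2\kappa s\omega W+\rho F\le0$. Equivalently, $\min_u\Psi(u,\omega)\le0$ for every $\omega\in\Omega$, where
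$$\Psi(u,\omega)=2\kappa s\omega W/\rho+|\xi|^2+|u|^2+\zeta^\top D(\phi,\omega)(\xi,u).$$

*One input for both vertices.* The function $\Psi$ is affine in $\omega$, and strictly convex and coercive in $u$. It therefore has a saddle point $(u,\omega^*)$, with $u=-\frac12B(\phi,\omega^*)^\top\zeta$. Thus $|u|\le2M$, $u=0$ if $B=0$, and $\Psi(u,\omega_i)\le0$ for $i=1,2$.

Let $z=(x,u)$ and $f=D(\theta,\omega_i)z$, so that $|f|\le|z|$ and $|z|\ge1$. Replacing $|\xi|^2$ by $|x|^2$ and $D(\phi,\omega_i)(\xi,u)$ by $f$ increases $\Psi$ by at most
$$\frac{4M}\kappa+4M\Big(\sqrt{3M/\kappa}\,|z|+\frac{2M}\kappa\Big)\le\frac14|z|^2.$$
Hence
$$2\kappa s\omega_iW+\rho\,\zeta^\top f\le-\tfrac34\rho|z|^2.\tag{16}$$

*The finite step.* Using $(\phi_t,\xi_t)$ as competitors and letting $t\to0$ gives $U(\theta+\tau\omega_i,x+\tau f)\le(\rho+a)(W+b)$, where
$$a=2\kappa s\tau\omega_i+\kappa\tau^2\omega_i^2,\qquad b=\tau\zeta^\top f+\kappa\tau^2|f|^2.$$
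If $\kappa\tau\mu^2\le1$, then $|a|\le3\tau\sqrt\kappa\,\mu\rho$ and $|b|\le5\tau M|z|^2$. The terms of order at least two in $\tau$ satisfy
$$\kappa\tau^2(\omega_i^2W+\rho|f|^2)+ab\le17\kappa M\mu^2\tau^2\rho|z|^2.$$
For $\tau\le1/(68\kappa M\mu^2)$, this is at most $\frac\tau4\rho|z|^2$. Together with (16) and $\rho\ge1$, this proves the lemma. $\square$

**Remark 2.** Theorem 2 remains true if only continuous profiles are admitted in Definition 1. Jumps of the profile are used only in (15). To avoid them, insert after time $t$ a continuous transition of length $t^4$ and mean $(\omega_1+\omega_2)/2$, leading to the initial value of the next profile. It moves the phase by a fixed amount $O(t^4)$ and the state by $O(t^2)$. Adding a strategy for the state difference gives (15) at the shifted phase, up to $O(t^2)$. This is all the proof needs.

### 7.2 Proof of Lemma 2

Write $s=\theta-\vartheta$ and $D(\theta)=D(\theta,\omega_i)$. Put
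$$f=q(s)x,\qquad g=q(s)D(\theta)z-\omega_iq'(s)x.$$
Then $G=ff^\top$ and $\mathscr L_i(G,H)=fg^\top+gf^\top$, so
$$G+\tau\mathscr L_i(G,H)\preceq(f+\tau g)(f+\tau g)^\top.$$
Let $a(s)=q(s)-q(s-\tau\omega_i)$ and $b=a/\tau-\omega_iq'$. Direct substitution gives $f+\tau g=q_{\vartheta^+}x^++\tau e$, where $e=E(s)z$ and
$$E(s)=q(s)\big(D(\vartheta+s)-D(\vartheta)\big)+a(s)D(\vartheta)+b(s)[I\ \ 0].$$
By Young's inequality, (8) follows once $ee^\top$ is dominated by $\sum_lq^2_{\vartheta^++2\pi l/N}R_l(z)$.

Since $\|D(\vartheta+s)-D(\vartheta)\|\le\pi\Lambda|\sin(s/2)|$, we have $\|E\|+\|E'\|/N\le\psi_i$ almost everywhere, with
$$\psi_i=\pi\Lambda\Big|\sin\frac s2\Big|\Big(q+\frac{|q'|}N\Big)+\frac{\Lambda q}N+|a|+|b|+\frac{|a'|+|b'|}N.$$
This envelope does not depend on $\vartheta$ or $z$.

We estimate it in $L^2(0,2\pi)$. Put $\sigma=\sqrt{2\pi/N}$. From $q\le1$ and $q\sin^2(s/2)\le N^{-2}$ we get
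$$\|q\|_2\le\sigma,\qquad\|q\sin(s/2)\|_2\le\sigma/N.$$
The function $q\sin(s/2)$ has half-integer frequencies of modulus less than $N$. Parseval's identity and the product rule then give $\|q'\sin(s/2)\|_2\le\frac32\sigma$. Parseval's identity also gives
$$\|a\|_2\le\tau|\omega_i|N\sigma,\qquad\|b\|_2\le\tfrac12\tau\omega_i^2N^2\sigma,$$
and the same bounds for $a'/N$ and $b'/N$. Since $|\omega_i|\le\mu/\Lambda$ and $\mu N/\Lambda\ge1$,
$$N\|\psi_i\|_2^2\le C\big(\Lambda/N+\tau\mu^2N^2/\Lambda^2\big)^2.\tag{17}$$

Let $I_{l,i}$ be the interval of length $2\pi/N$ centered at $s=\tau\omega_i+2\pi l/N$. On it, every Lipschitz scalar function satisfies
$$\varphi(s)^2\le\frac N\pi\int_{I_{l,i}}\varphi^2+\frac{4\pi}N\int_{I_{l,i}}\varphi'^2.$$
Define
$$R_l(z)=\frac{7N}\pi\int_{I_{l,i}}ee^\top+\frac{28\pi}N\int_{I_{l,i}}e'e'^\top,\qquad\beta_l=28\pi N\sum_{i=1}^2\int_{I_{l,i}}\psi_i^2.$$
Taking $\varphi=y^\top e$ for arbitrary $y$ and using (6), we get $ee^\top\preceq R_l/7\preceq q^2_{\vartheta^++2\pi l/N}R_l$ on $I_{l,i}$. These intervals cover the circle, which proves (8). Both bounds in (9) follow from $e=Ez$, and (7) follows from (17). $\square$

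### 7.3 Nonsmooth coefficients in Theorem 2(i)

Let the plant be stabilizable, and choose the time unit so that $\|D\|\le1$. Let $M\ge1$ be a cost bound. Let $\tilde D$ be a periodic mollification of $D$, and put
$$r(\theta)=\max_i\|\tilde D(\theta,\omega_i)-D(\theta,\omega_i)\|.$$
As the mollifier shrinks, $r\to0$ in $L^2$ under (H1) and uniformly under (H2). In both cases $\int_0^{32M}r(\theta(t))^2dt\to0$, uniformly over profiles and initial phases.

*The smoothed plant has cost bound $11M$.* Take $|x_0|=1$ and a strategy of cost at most $2M$ for the original plant. Let $t_1$ be the first time at which $|x|=\frac14$. The cost bound and $|\dot x|\le|z|$ give
$$\frac9{32M}\le t_1\le32M.$$
Apply the same input to the smoothed plant. By Gronwall's inequality, for a fine enough mollification its state satisfies $|\tilde x-x|\le\frac14$ on $[0,t_1]$. Its cost on this interval is then at most $8M$, and $|\tilde x(t_1)|\le\frac12$. Restarting at $t_1$ and repeating defines a causal strategy of cost at most $\frac43\cdot8M\le11M$.

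*Return to the original plant.* Apply Theorem 2(ii) to the smoothed plant and add $I/8$ to every $S_w$. By (12) and (13), the left side of the second inequality in (4) is at most $-I/4$, with
$$S_w\succeq I/8,\qquad\|S_w\|+\|Y_w\|\le\Gamma.$$
Here $\Gamma$ depends only on $n$ and $M$, and not on the mollification, $m$ or $\nu$. With the original coefficients, the same left side is at most $(-\frac14+2\Gamma r)I$. This settles (H2).

Under (H1), let $\bar r$ be the mean of $r$, and let $g$ be a periodic Lipschitz function with $g'=16\Gamma(r-\bar r)/\omega_1$. Multiply all $S_w,Y_w$ by $e^g$. Since $2\Gamma rI\preceq16\Gamma rS_w$ and $\omega_i\ge\omega_1$, the left side becomes at most
$$e^g\Big(-\frac14+16\Gamma^2\bar r\,\frac{\omega_2}{\omega_1}\Big)I.$$
This is negative definite for a fine enough mollification.

In both cases, fix such a mollification. The requirements of Theorem 2(ii) then hold for all large $m$ when $\nu=\sqrt m$ in the original time unit. $\square$

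## References

[1] M. Grosso, P. Riedinger, J. Daafouz, S. Pierfederici, H. Janati-Idrissi, B. Lapôtre. Harmonic modeling and control under variable-frequency. arXiv:2603.03929, 2026.

[2] N. Blin, P. Riedinger, J. Daafouz, L. Grimaud, P. Feyel. Necessary and sufficient conditions for harmonic control in continuous time. *IEEE Trans. Automat. Control* 67, 2022.

[3] F. Vernerey, P. Riedinger, J. Daafouz. A TBLMI framework for harmonic robust control. arXiv:2311.05934, 2023.

[4] W. P. Dayawansa, C. F. Martin. A converse Lyapunov theorem for a class of dynamical systems which undergo switching. *IEEE Trans. Automat. Control* 44, 1999.

[5] M. V. Morozov. A criterion for the asymptotic stability of a periodic selector-linear differential inclusion. *Autom. Remote Control* 82, 2021.

[6] A. A. Ahmadi, P. A. Parrilo. Sum of squares certificates for stability of planar, homogeneous, and switched systems. *IEEE Trans. Automat. Control* 62, 2017.

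[7] F. Blanchini. The gain scheduling and the robust state feedback stabilization problems. *IEEE Trans. Automat. Control* 45, 2000.

[8] F. Blanchini, S. Miani. Stabilization of LPV systems: state feedback, state estimation, and duality. *SIAM J. Control Optim.* 42, 2003.

[9] T. Hu. Nonlinear control design for linear differential inclusions via convex hull of quadratics. *Automatica* 43, 2007.

[10] I. Masubuchi, I. Kurata. Gain-scheduled control via filtered scheduling parameters. *Automatica* 47, 2011.

[11] J.-W. Lee, G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica* 42, 2006.

[12] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, M. Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. *SIAM J. Control Optim.* 52, 2014.

[13] T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems under arbitrary switching: a convex characterization. arXiv:2506.03759, 2025.

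[14] T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems: memory is not needed. arXiv:2605.19709, 2026.

[15] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control* 42, 1997.

[16] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[17] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[18] J. F. Clauser, M. A. Horne, A. Shimony, R. A. Holt. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23, 1969.
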